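\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\title{Stable and Maximum-Weight Matching Representations\\ of Antimatroids Are Exponentially Incomparable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawase and Yamaguchi showed that every antimatroid can be represented both by stable matchings and by maximum-weight matchings in a bipartite graph whose right side is the ground set.
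We prove that either representation can be exponentially smaller than the other: for infinitely many $n$, some antimatroid on $n$ elements needs at most $n^2$ left vertices with preferences but $2^{\Omega(n)}$ with weights, and for infinitely many $n$, another needs at most $2n$ with weights but $2^{\Omega(n)}$ with preferences.
If hidden right vertices are allowed, then preferences can be replaced by weights at polynomial cost, and the converse holds for polynomially bounded integer weights that determine the matched right vertices without tie-breaking.
\end{abstract}

\section{Introduction}
An \emph{antimatroid} models a process in which elements are collected one at a time and an element, once available, stays available.
Formally, it is a finite set system $(V,\cF)$ such that $\cF$ contains $\emptyset$, is closed under union, and contains $X-v$ for some $v\in X$ whenever it contains a nonempty set $X$.
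The members of $\cF$ are called \emph{feasible}.
A standard reference is \cite{KLS}.

Kawase and Yamaguchi \cite{KY} found two ways to obtain an antimatroid from a bipartite graph $(U,V;E)$.
Given preferences, let only a subset of $U$ take part, and record which vertices of $V$ are covered by a stable matching.
Given edge weights, do the same with a maximum-weight matching.
In both cases the recorded sets form an antimatroid on $V$, and in both cases every antimatroid $(V,\cF)$ is obtained with $|U|=|\cF|-1$.
Their two representations of $\cF$ even use the same graph.

We ask whether the two models are also equally concise.
Let $\sigma(\cF)$ and $\mu(\cF)$ be the least possible $|U|$ in a representation of $\cF$ by stable matchings and by maximum-weight matchings, respectively.
Does a polynomial bound on one of them imply a polynomial bound on the other?

We know of no earlier comparison of these quantities.
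The lower bound in \cite{KY} comes from counting: there are doubly exponentially many antimatroids, so some of them need exponentially many bits.
Faenza and Zhang \cite{FZ} argue similarly for a class of choice functions.
Such an argument applies to all encodings alike, and says nothing about an antimatroid that has a short description in one of them.
En and Faenza \cite{EF} realize antimatroids as lattices of stable matchings under path-independent choice functions, which is a different notion of representation.

Known links between the two matching problems suggest a positive answer.
Crawford and Knoer \cite{CK} solved the assignment problem by deferred acceptance with discrete salaries.
In the other direction, Mayr and Subramanian \cite{MS,Sub} reduced stable matching, through comparator circuits, to greedy matching, which is a special case of maximum-weight matching; see also \cite{CFL}.
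Echenique and Galichon \cite{EG} compare the two solution concepts within a single market.

Our main result is that the answer is negative in both directions.
We give an explicit family of antimatroids on $n$ elements with $\sigma\le n^2$ and $\mu\ge 2^{\Omega(n)}$ (Theorem~\ref{thm:A}), and a second family, depending on a probabilistic choice, with $\mu\le 2n$ and $\sigma\ge 2^{\Omega(n)}$ (Theorem~\ref{thm:B}).
The lower bounds hold for arbitrary real weights and arbitrary strict preferences.
They are best possible up to the constant in the exponent, because $\sigma,\mu<2^n$ always holds.

As in \cite{KY}, these results require the right side of the graph to be exactly the ground set, and this requirement is essential.
With additional \emph{hidden} right vertices, every stable representation can be converted at polynomial cost into a greedy one, which belongs to both models (Theorem~\ref{thm:hidden-s}).
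So can every weighted representation whose weights are polynomially bounded integers and determine the covered right vertices without tie-breaking (Theorem~\ref{thm:hidden-w}).
These two conversions adapt the reductions cited above, and they cover both of our families.

Section~\ref{sec:pre} describes feasible sets in terms of prices and isolates one property peculiar to each model.
Sections~\ref{sec:A} and~\ref{sec:B} turn these two properties into the two separations.
Section~\ref{sec:hidden} treats hidden vertices.

\section{Preliminaries}\label{sec:pre}
Let $G=(U,V;E)$ be a bipartite graph with \emph{left} side $U$ and \emph{right} side $V$.
We write $N(\cdot)$ for the set of neighbors of a vertex, $G_{U'}$ for the subgraph induced by $U'\cup V$ where $U'\subseteq U$, and $[k]$ for $\{1,\dots,k\}$.

A \emph{price vector} is a function $p\colon V\to\mathbb{R}_{\ge0}$, and its \emph{support} is $\supp(p)\coloneqq\{\,v\mid p(v)>0\,\}$.
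For $X\subseteq V$, the vector $p|_X$ agrees with $p$ on $X$ and is zero elsewhere.
The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, and an empty maximum is the zero vector.

\subsection{Stable Matchings}
In a \emph{stable instance} $(G,\succ)$, each vertex ranks its neighbors in a strict order, called its \emph{list} and written with the best neighbor first.
An edge outside a matching \emph{blocks} it if each end of the edge is uncovered or prefers the other end to its partner.
A matching is \emph{stable} if no edge blocks it.

\begin{theorem}[Gale--Shapley \cite{GS}, McVitie--Wilson \cite{MW}]\label{thm:RH}
Every stable instance has a stable matching, and all of its stable matchings cover the same vertices.
\end{theorem}

For $U'\subseteq U$, let $F(U')$ be the set of right vertices covered by a stable matching of $G_{U'}$.
Define the \emph{score} of an edge $(u,v)$ by $s(u,v)\coloneqq|\{\,u'\in N(v)\mid u\succeq_v u'\,\}|\ge1$.
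Prices act as cutoffs on scores, as in \cite{AL}.

\begin{definition}\label{def:ds}
In a stable instance, $u\in U$ \emph{demands} $v\in N(u)$ at $p$ if $p(v)\le s(u,v)$, and $p(v')>s(u,v')$ for every $v'$ that precedes $v$ on the list of $u$.
\end{definition}

\subsection{Maximum-Weight Matchings}
A \emph{weighted instance} is a pair $(G,w)$ with $w\colon E\to\mathbb{R}$.
Here $F(U')$ is the set of right vertices covered by the maximum-weight matching of $G_{U'}$, where ties are broken as in \cite{KY}, lexicographically according to a fixed order of the edges.
This rule amounts to a small perturbation of $w$.
Whenever we speak of prices, we assume that the perturbation has been made, so that every $G_{U'}$ has a unique maximum-weight matching.

\begin{definition}\label{def:dw}
In a weighted instance, $u\in U$ \emph{demands} $v\in N(u)$ at $p$ if $w(u,v)-p(v)$ is positive and is larger than $w(u,v')-p(v')$ for every $v'\in N(u)-v$.
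\end{definition}

\subsection{Representations and Sustained Prices}
An instance of either kind \emph{represents} the family $\{\,F(U')\mid U'\subseteq U\,\}$.

\begin{theorem}[Kawase--Yamaguchi \cite{KY}]\label{thm:KY}
Every instance of either kind represents an antimatroid on its right side.
Every antimatroid $(V,\cF)$ is represented by a stable instance and by a weighted instance, each with right side $V$ and $|\cF|-1$ left vertices.
\end{theorem}

We denote by $\sigma(\cF)$ and $\mu(\cF)$ the minimum number of left vertices in a stable instance and in a weighted instance, respectively, that has right side $V$ and represents $\cF$.
Counting edges instead would change these numbers by a factor of at most $|V|$.

A price vector $p$ is \emph{sustained} if every vertex of $\supp(p)$ is demanded at $p$ by some left vertex.
The next three statements hold for both kinds of instances.

\begin{lemma}\label{lem:demand}
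Suppose that $u$ demands $v$ at $p$.
\begin{enumerate}
\item The vertex $u$ demands no other vertex at $p$.
\item If $q\ge p$ and $q(v)=p(v)$, then $u$ demands $v$ at $q$.
\item If $u$ also demands $v$ at $q$, then it demands $v$ at $p\wedge q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from the definitions.
Both definitions consist of upper bounds on $p(v)$, lower bounds on $p(v')$, and inequalities $p(v)<p(v')+c$, where $v'\ne v$ and $c$ is a constant.
Each such condition is preserved by the operations in (b) and (c).
\end{proof}

\begin{proposition}\label{prop:price}
A set $X\subseteq V$ is feasible if and only if it is the support of a sustained vector.
\end{proposition}
\begin{proof}
Let $p$ be sustained with support $X$.
For each $v\in X$, choose $u_v$ demanding $v$.
By Lemma~\ref{lem:demand}(a), the edges $(u_v,v)$ form a matching $M$.
Put $U'\coloneqq\{\,u_v\mid v\in X\,\}$.
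In the stable case, if $u_v$ prefers $v'$ to $v$, then $p(v')>s(u_v,v')$, so $v'\in X$ and $s(u_{v'},v')\ge p(v')>s(u_v,v')$.
Hence $M$ is stable in $G_{U'}$.
In the weighted case, put $\xi(u_v)\coloneqq w(u_v,v)-p(v)>0$.
Every edge $(u,v)$ of $G_{U'}$ satisfies $w(u,v)\le\xi(u)+p(v)$, and the values of $\xi$ and $p$ add up to $w(M)$.
Hence $M$ has maximum weight in $G_{U'}$.
In both cases $F(U')=X$.

Conversely, let $M$ be a matching of $G_{U'}$ that defines $F(U')=X$.
In the stable case, put $p(v)\coloneqq s(u,v)$ for $(u,v)\in M$, and $p\coloneqq0$ outside $X$.
Since no edge blocks $M$, the vertex $u$ demands $v$ for every $(u,v)\in M$.
In the weighted case, $M$ is the unique optimum, so it remains optimal when the weight of each of its edges is lowered by $2\delta$, for a small $\delta>0$.
By linear programming duality \cite[Chapter 17]{Sch}, there are nonnegative functions $\xi$ on $U'$ and $p_0$ on $V$, vanishing at uncovered vertices, such that $\xi(u)+p_0(v)$ equals $w(u,v)-2\delta$ on $M$ and is at least $w(u,v)$ on the other edges of $G_{U'}$.
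Obtain $p$ from $p_0$ by adding $\delta$ on $X$.
For $(u,v)\in M$ we have $w(u,v)-p(v)=\xi(u)+\delta$, whereas $w(u,v')-p(v')\le\xi(u)$ for $v'\in N(u)-v$.
Thus $u$ demands $v$.
\end{proof}

Both lower bounds use the following lemma to produce a feasible set that should not exist.

\begin{lemma}\label{lem:glue}
Let $q$ be sustained, and let $r$ be a price vector such that every $v$ with $r(v)>q(v)$ is demanded at $r$.
Then $q\vee r$ is sustained.
In particular, sustained vectors are closed under $\vee$.
\end{lemma}
\begin{proof}
Let $v\in\supp(q\vee r)$.
Apply Lemma~\ref{lem:demand}(b) starting from $r$ if $r(v)>q(v)$, and from $q$ otherwise.
\end{proof}

\begin{remark}
Closure under $\vee$ is a variant of familiar lattice properties of assignment games \cite{SS} and envy-free matchings \cite{WR}.
Together with Proposition~\ref{prop:price}, it gives a common reason for the union-closedness in Theorem~\ref{thm:KY}, which is proved in \cite{KY} by two different arguments.
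\end{remark}

We next give one property of each model that the other lacks.
The first reflects the fact that weights put all right vertices on one scale.

\begin{lemma}\label{lem:level}
In a weighted instance, if $p$ is sustained and $\lambda\ge0$, then $\{\,v\mid p(v)>\lambda\,\}$ is feasible.
\end{lemma}
\begin{proof}
Put $q(v)\coloneqq\max\{p(v)-\lambda,0\}$.
In passing from $p$ to $q$, each price in $\supp(q)$ falls by exactly $\lambda$, and no price falls by more.
So a vertex of $\supp(q)$ demanded at $p$ is still demanded at $q$, and Proposition~\ref{prop:price} applies.
\end{proof}

The second reflects the fact that, under preferences, the demand for a vertex does not depend on the prices of worse vertices.
Call a sequence $g_1,\dots,g_k$ of distinct elements a \emph{stem} of an antimatroid if, for each $j\in[k]$, every feasible set that misses $g_j$ is contained in $\{g_1,\dots,g_{j-1}\}$.

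\begin{lemma}\label{lem:stem}
Suppose that a stable instance represents an antimatroid with a stem $g_1,\dots,g_k$.
If $p$ is sustained, then so is $p|_{\{g_1,\dots,g_k\}}$.
\end{lemma}
\begin{proof}
Put $R_j\coloneqq\{g_1,\dots,g_j\}$ and $p_j\coloneqq p|_{R_j}$.
We show by induction that $p_j$ is sustained, starting from $p_0=0$.
If $p(g_j)=0$, then $p_j=p_{j-1}$.
Otherwise $R_j\subseteq\supp(p)$, because $\supp(p)$ is feasible.
Let $u$ demand $g_j$ at $p$, and let $v$ be the first vertex outside $R_{j-1}$ on the list of $u$.
Every vertex $v'$ before $v$ on this list lies in $R_{j-1}$ and precedes $g_j$, so $p_{j-1}(v')>s(u,v')$.
Hence, if we raise the price of $v$ in $p_{j-1}$ from $0$ to any positive value not exceeding $s(u,v)$, then $u$ demands $v$, and the new vector is sustained by Lemma~\ref{lem:glue}.
In particular $R_{j-1}+v$ is feasible, which forces $v=g_j$.
Taking the value $p(g_j)$ shows that $p_j$ is sustained.
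\end{proof}

\begin{example}
Let $G$ be the complete bipartite graph on $\{u_1,u_2\}$ and $\{v_1,v_2\}$.
Both of the following instances represent $\{\emptyset,\{v_1\},\{v_1,v_2\}\}$.

First let $u_1$ and $u_2$ prefer $v_1$, and let each $v_i$ prefer $u_i$.
The vector $(3/2,2)$ is sustained although $\{v_2\}$ is not feasible, so Lemma~\ref{lem:level} fails for stable instances.

Next give the edges from $u_1$ to $v_1,v_2$ the weights $7,4$, and those from $u_2$ the weights $6,5$.
The element $v_1$ alone is a stem, and $(6,4)$ is sustained, but at $(6,0)$ both left vertices demand $v_2$.
So Lemma~\ref{lem:stem} fails for weighted instances.
\end{example}

\section{Antimatroids Favoring Stable Matchings}\label{sec:A}
In this section we construct a stable instance of quadratic size whose antimatroid has only exponentially large weighted representations.
The basic device is a vertex $g_i$ that records whether $a_i$ or $b_i$ is covered.
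A single left vertex can then test many such disjunctions, by going down its list and being rejected by each $g_i$ in turn.
We arrange many of these tests so that, once prices lie on one scale, some test cannot use any $g_i$ in this way.

\subsection{Construction by Stable Matchings}
Let $k\ge2$, and let $I_0$ and $I_1$ be disjoint index sets of size $k$.
For each $i\in I_0\cup I_1$ take a \emph{block} $\{a_i,b_i,g_i\}$ of three new elements, and let $S$ be the union of the blocks.
A \emph{task} is a pair $t=(c,v)\in\{0,1\}\times S$, with \emph{color} $c$ and \emph{leader} $v$.
Let $J_t$ be the set of indices in $I_c$ whose block does not contain $v$, so that $|J_t|\ge k-1$.
The instance is defined as follows.
\begin{itemize}
\item The right side $V$ consists of $S$, two elements $z_0,z_1$, and a \emph{guard} $y_t$ for each task $t$.
\item Each task $t=(c,v)$ has its own left vertices:
 \begin{itemize}
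 \item two \emph{keepers}, with lists $(y_t)$ and $(y_t,v)$;
 \item for each $i\in J_t$ and $x\in\{a_i,b_i\}$, two \emph{writers of $x$}, both with list $(y_t,v,x,g_i)$;
 \item one \emph{reader}, whose list has $y_t$, then $v$, then all $g_i$ with $i\in J_t$ in any order, and finally $z_c$.
 \end{itemize}
\item Each guard $y_t$ ranks the keeper with list $(y_t)$ first.
\item Each vertex of $S$ ranks first the writers that list it third or later, next the readers that list it third or later, next the keepers, and last its remaining neighbors.
\end{itemize}
All unspecified comparisons are fixed arbitrarily.
Let $\cA_k$ be the antimatroid represented by this instance.

A \emph{selection} for a task $t=(c,v)$ is a tuple $\alpha=(\alpha_i)_{i\in J_t}$ with $\alpha_i\in\{a_i,b_i\}$.
Put
\[X_{t,\alpha}\coloneqq\{y_t,v,z_c\}\cup\{\,\alpha_i,g_i\mid i\in J_t\,\}.\]

\begin{lemma}\label{lem:A}
For every task $t=(c,v)$ and every selection $\alpha$ for $t$, the following hold in $\cA_k$.
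\begin{enumerate}
\item The set $X_{t,\alpha}$ is feasible.
\item Every feasible subset of $X_{t,\alpha}$ that meets $S$ contains $v$.
\item If a feasible set contains $z_c$, and contains no guard of a task of color $c$ other than $t$, then it meets $\{a_i,b_i\}$ for every $i\in J_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Among the left vertices of $t$, let $U'$ consist of the keepers, the reader, and the writers of all $\alpha_i$.
Match the keepers to $y_t$ and $v$, and the reader to $z_c$.
Match $\alpha_i$ to the writer that it prefers, and match the other writer of $\alpha_i$ to $g_i$.
The vertices $y_t$, $v$ and $\alpha_i$ receive their best neighbors in $U'$.
The only member of $U'$ that prefers $g_i$ to its own partner is the reader, and $g_i$ prefers its writer.
So the matching is stable in $G_{U'}$.

(b) In a stable matching, all vertices that a matched left vertex prefers to its partner are covered.
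In particular, the guard of its task is covered.
If the covered right vertices lie in $X_{t,\alpha}$, then the partner of a covered vertex of $S$ belongs to $t$.
Its list begins with $y_t,v$, so $v$ is covered.

(c) Consider a stable matching that defines the feasible set.
By the observation in (b), every matched left vertex from a task of color $c$ belongs to $t$.
Thus $z_c$ is matched to the reader of $t$.
For $i\in J_t$, the vertex $g_i$ must have a partner $u$ that it prefers to this reader.
Then $u$ lists $g_i$ third or later, so the task of $u$ has color $c$ and is therefore $t$.
It follows that $u$ is a writer with $a_i$ or $b_i$ before $g_i$ on its list, and that element is covered.
\end{proof}

\subsection{Lower Bound for Maximum-Weight Matchings}
\begin{theorem}\label{thm:A}
For every $k\ge2$, the antimatroid $\cA_k$ has $n=18k+2$ elements and satisfies
\[\sigma(\cA_k)\le n^2\qquad\text{and}\qquad\mu(\cA_k)\ge2^{(k-1)/2}.\]
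\end{theorem}
\begin{proof}
We have $|S|=6k$, and there are $12k$ tasks with at most $4k+3$ left vertices each.
This gives the value of $n$ and the first inequality.

Now take any weighted instance representing $\cA_k$, and let $U$ be its left side.
By Lemma~\ref{lem:A}(a) and Proposition~\ref{prop:price}, we can fix for all $t$ and $\alpha$ a sustained vector $p_{t,\alpha}$ with support $X_{t,\alpha}$.
For a task $t$ with leader $v$, put $\lambda_t\coloneqq\max_\alpha p_{t,\alpha}(v)$.
By Lemma~\ref{lem:level}, the vertices whose price in $p_{t,\alpha}$ exceeds that of $v$ form a feasible subset of $X_{t,\alpha}$.
This subset misses $v$, so it misses $S$ by Lemma~\ref{lem:A}(b).
Hence
\begin{equation}\label{eq:top}
p_{t,\alpha}(x)\le\lambda_t\qquad(x\in S).
\end{equation}

From now on let $t$ be a task that minimizes $\lambda_t$, and let $c$ be its color.
For each $x\in S$, consider the task $t'=(1-c,x)$, and let $q_x$ be one of the vectors $p_{t',\alpha'}$ that attains $\lambda_{t'}$.
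Then
\begin{equation}\label{eq:cover}
q_x(x)\ge\lambda_t\qquad(x\in S).
\end{equation}

To each selection $\alpha$ for $t$, assign a pair of left vertices that demand $z_c$ and $y_t$, respectively, at $p_{t,\alpha}$.
We claim that this assignment is injective.
Suppose that $\alpha$ and $\beta$ receive the same pair and that $\alpha_i\ne\beta_i$.
Put
\[r\coloneqq p_{t,\alpha}\wedge p_{t,\beta},\qquad q\coloneqq\bigvee_{x\in S\setminus\{a_i,b_i\}}q_x .\]
Each of $X_{t,\alpha}$ and $X_{t,\beta}$ contains just one of $a_i$ and $b_i$, and they contain different ones, so $r$ vanishes at both.
So does $q$, because $i\in I_c$ and each $q_x$ in the maximum comes from a task of color $1-c$ whose leader is neither $a_i$ nor $b_i$.
On the rest of $S$ we have $r\le\lambda_t\le q$ by \eqref{eq:top} and \eqref{eq:cover}.
Thus $r$ exceeds $q$ only at $z_c$ and $y_t$, and these vertices are demanded at $r$ by Lemma~\ref{lem:demand}(c).

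By Lemma~\ref{lem:glue}, the vectors $q$ and $q\vee r$ are sustained, so $\supp(q\vee r)$ is feasible.
This set contains $z_c$, its only guard of color $c$ is $y_t$, and it misses $a_i$ and $b_i$.
This contradicts Lemma~\ref{lem:A}(c) and proves the claim.
Therefore $|U|^2\ge2^{|J_t|}\ge2^{k-1}$.
\end{proof}

\section{Antimatroids Favoring Maximum-Weight Matchings}\label{sec:B}
For the opposite separation we place the recording vertices $g_i$ in a stem.
Weights can still use them there, whereas Lemma~\ref{lem:stem} prevents preferences from doing so.
A stable instance might try to record information at the vertices $a_i$ and $b_i$ instead.
We rule this out by making many tasks compete for them.

\subsection{Construction by Maximum-Weight Matchings}
Let $k\ge2$ be even.
In this section the \emph{tasks} are the numbers $t\in[96k]$, and each has a set $J_t\subseteq[k]$ of size $k/2$.
For $d\in[k]$, define
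\[\nu_d\coloneqq\max_{D\subseteq[k],\,|D|=d}\bigl|\{\,t\mid D\subseteq J_t\,\}\bigr| .\]
We fix the sets $J_t$ according to the following lemma, which is proved in Appendix~\ref{sec:random}.

\begin{lemma}\label{lem:random}
The sets $J_t$ can be chosen so that $\sum_{d=9}^{k}\nu_d\le12k$.
\end{lemma}

Put $R\coloneqq\{g_1,\dots,g_k\}$ and $A\coloneqq\{\,a_i,b_i\mid i\in[k]\,\}$.
The instance is defined as follows.
\begin{itemize}
\item The right side $V$ consists of $R$, $A$, and two elements $y_t,z_t$ for each task $t$. Put $n\coloneqq|V|$.
\item The left side consists of $k$ \emph{fillers}, two \emph{writers} of each $x\in A$, and two \emph{readers} of each task.
\item A writer of $x\in\{a_i,b_i\}$ has \emph{bonus} $3$ at $x$ and bonus $2$ at $g_i$.
A reader of $t$ has bonus $3$ at $y_t$, bonus $2$ at each $g_i$ with $i\in J_t$, and bonus $1$ at $z_t$.
All other bonuses are $0$.
\item Each left vertex is joined to all of $R$, and to the other vertices at which its bonus is positive.
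\item The weight of $(u,v)$ is the bonus of $u$ at $v$ plus $h(v)+\varepsilon(v)$.
Here $h(g_j)\coloneqq4(k+1-j)$, $h\coloneqq0$ outside $R$, and $\varepsilon$ is any bijection from $V$ to $\{\,j/(n+1)\mid j\in[n]\,\}$.
\end{itemize}
The term $\varepsilon$ only removes ties, which will be convenient in Section~\ref{sec:hidden}.
Let $\cB_k$ be the antimatroid represented by this instance.
Selections are defined as before, and now
\[X_{t,\alpha}\coloneqq R\cup\{y_t,z_t\}\cup\{\,\alpha_i\mid i\in J_t\,\}.\]

\begin{lemma}\label{lem:B}
The following hold in $\cB_k$.
\begin{enumerate}
\item The sequence $g_1,\dots,g_k$ is a stem.
\item Every set $X_{t,\alpha}$ is feasible.
\item Let $i\in J_t$. A feasible set that contains $z_t$ also contains $a_i$, $b_i$, or some $y_{t'}$ with $t'\ne t$ and $i\in J_{t'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $(u,v)$ is an edge with $v\notin\{g_1,\dots,g_j\}$, then $w(u,v)<3+4(k-j)+1<w(u,g_j)$.
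So a maximum-weight matching that misses $g_j$ contains no such edge.

(b) Let $U'$ consist of the readers of $t$, the writers of all $\alpha_i$, and $k/2$ fillers.
The neighborhood of $U'$ is $X_{t,\alpha}$.
Match the readers to $y_t$ and $z_t$, the writers of $\alpha_i$ to $\alpha_i$ and $g_i$, and the fillers to the rest of $R$.
Each vertex of $X_{t,\alpha}$ then receives one of its heaviest edges in $G_{U'}$.
Since all weights are positive, every maximum-weight matching of $G_{U'}$ covers $X_{t,\alpha}$.

(c) Let $M$ be a maximum-weight matching of some $G_{U'}$, and suppose that $(u,z_t)\in M$.
Then $u$ is a reader of $t$.
Moving $u$ to $y_t$ would increase the weight, so $y_t$ must be matched, necessarily to the other reader of $t$.
By (a), $g_i$ has a partner $u'$, which is thus not a reader of $t$.
If $u'$ had bonus $0$ at $g_i$, then replacing $(u,z_t)$ and $(u',g_i)$ by $(u,g_i)$ would gain $1-\varepsilon(z_t)>0$.
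Hence $u'$ has bonus $2$ at $g_i$, and it has bonus $3$ at one of the vertices named in (c), say $x$.
If $x$ were uncovered, then replacing $(u,z_t)$ and $(u',g_i)$ by $(u,g_i)$ and $(u',x)$ would gain $2+\varepsilon(x)-\varepsilon(z_t)>0$.
So $x$ is covered.
\end{proof}

\subsection{Lower Bound for Stable Matchings}
\begin{theorem}\label{thm:B}
For every even $k\ge2$, the antimatroid $\cB_k$ has $n=195k$ elements and satisfies
\[\mu(\cB_k)\le2n\qquad\text{and}\qquad\sigma(\cB_k)\ge2^{k/64}.\]
\end{theorem}
\begin{proof}
The instance above has $195k$ right vertices and $197k$ left vertices, which gives the first inequality.

Now take any stable instance representing $\cB_k$, and let $U$ be its left side.
By Lemma~\ref{lem:B}(b) and Proposition~\ref{prop:price}, we can fix sustained vectors $p_{t,\alpha}$ with support $X_{t,\alpha}$.
The vectors
\[p_t\coloneqq\bigvee_\alpha p_{t,\alpha}\quad(t\in[96k]),\qquad q_i\coloneqq\bigvee_{t:\,i\notin J_t}p_t\quad(i\in[k])\]
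are sustained by Lemma~\ref{lem:glue}.
Note that $q_i$ vanishes at $a_i$, at $b_i$, and at every $y_t$ with $i\in J_t$.

We first choose a task.
For $x\in A$, define
\[D(x,t)\coloneqq\{\,i\in[k]\mid p_t(x)>q_i(x)\,\}.\]
If $p_{t'}(x)\ge p_t(x)$, then $D(x,t)\subseteq J_{t'}$, since $i\notin J_{t'}$ implies $q_i(x)\ge p_{t'}(x)$.
Fix $x$ and $d$, and consider the tasks $t$ with $|D(x,t)|\ge d$.
If there are any, take one with the smallest $p_t(x)$; its set $D(x,t)$ is contained in $J_{t'}$ for each of these tasks $t'$.
So there are at most $\nu_d$ of them, and Lemma~\ref{lem:random} gives
\[\sum_t\max\{|D(x,t)|-8,\,0\}\le\sum_{d=9}^k\nu_d\le12k.\]
Summing over the $2k$ elements of $A$ and averaging over the $96k$ tasks, we find a task $t$ with
\begin{equation}\label{eq:excess}
\sum_{x\in A}\max\{|D(x,t)|-8,\,0\}\le k/4 .
\end{equation}
We fix this task for the rest of the proof.

Let $\alpha$ be a selection for $t$, and write $p\coloneqq p_{t,\alpha}$.
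Let $u$ and $u'$ demand $z_t$ and $y_t$, respectively, at $p$.
Let $P$ be the set of elements of $A$ that precede $z_t$ on the list of $u$ or precede $y_t$ on the list of $u'$.
By Definition~\ref{def:ds}, all elements of $P$ have positive prices in $p$, so they are entries of $\alpha$.
We claim that
\begin{equation}\label{eq:union}
J_t\subseteq\bigcup_{x\in P}D(x,t).
\end{equation}

Suppose that some $i\in J_t$ lies outside this union.
Then $0<p(x)\le p_t(x)\le q_i(x)$ for all $x\in P$, and in particular $a_i,b_i\notin P$.
Put
\[r\coloneqq p|_{R\cup P\cup\{y_t,z_t\}},\qquad q\coloneqq q_i\vee p|_R .\]
The vector $q$ is sustained by Lemmas~\ref{lem:B}(a), \ref{lem:stem} and~\ref{lem:glue}, and $r$ exceeds $q$ only at $z_t$ and $y_t$.
Moreover, $r$ differs from $p$ only on $A\setminus P$.
So by the choice of $P$, the vertices $u$ and $u'$ still demand $z_t$ and $y_t$ at $r$.
By Lemma~\ref{lem:glue}, $\supp(q\vee r)$ is feasible.
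It contains $z_t$, but it contains neither $a_i$, nor $b_i$, nor any $y_{t'}$ with $t'\ne t$ and $i\in J_{t'}$.
This contradicts Lemma~\ref{lem:B}(c) and proves \eqref{eq:union}.

From \eqref{eq:excess} and \eqref{eq:union} we get $k/2\le8|P|+k/4$, that is, $|P|\ge k/32$.
Put $\ell\coloneqq\lceil k/64\rceil$.
Then one of $u$ and $u'$ has at least $\ell$ elements of $A$ on its list, and the first $\ell$ of them are entries of $\alpha$.
A fixed left vertex has this property for at most a $2^{-\ell}$ fraction of the selections.
Since every selection needs such a vertex, $|U|\ge2^\ell$.
\end{proof}

\section{Representations with Hidden Vertices}\label{sec:hidden}
In this section we show that both separations disappear when the right side may be enlarged.
An instance whose right side contains $V$ \emph{represents $(V,\cF)$ with hidden vertices} if the sets $F(U')\cap V$ are exactly the members of $\cF$.

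A \emph{greedy instance} is a bipartite graph with a linear order on its edges.
For a set $U'$ of left vertices, we scan the edges of $G_{U'}$ in this order and take each edge whose two ends are still uncovered.
The result is stable when every vertex prefers earlier edges, and it is the unique maximum-weight matching when the $j$th edge has weight $2^{-j}$.
Thus a greedy instance belongs to both models.

\subsection{Conversion of Stable Matchings}
For later use, we allow the given stable instance to have parallel edges, with each vertex ranking its incident edges.
The deferred acceptance algorithm \cite{GS} and Theorem~\ref{thm:RH} remain valid in this setting \cite{Fle}.
In that algorithm, an unmatched left vertex proposes along the next edge on its list, and each right vertex holds the best proposal it has received and rejects the others.

The construction below unrolls the algorithm in time, following the idea of Subramanian's fixed-point network \cite{Sub,CFL}.
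The additional requirement here is that \emph{every} subset of the new left vertices must give a feasible set, including subsets that correspond to no input of the original instance.

\begin{theorem}\label{thm:hidden-s}
If $(V,\cF)$ is represented by a stable instance with $m$ edges, possibly parallel, then it is represented with hidden vertices by a greedy instance with $O(m^3)$ edges.
\end{theorem}
\begin{proof}
For an edge $e$, let $u(e)$ and $v(e)$ be its left and right ends, and let $\rho(e),\pi(e)\in[m]$ be its positions on their respective lists.
We say that $f$ \emph{beats} $e$ if $v(f)=v(e)$ and $\pi(f)<\pi(e)$.

Put $L\coloneqq m(m+1)$.
The new left vertices are copies $u^0,\dots,u^L$ of each $u\in U$.
An \emph{event} is a pair $(e,\tau)$ of an edge and an integer with $0\le\tau-\rho(e)\le L$.
Its \emph{left vertex} is $u(e)^{\tau-\rho(e)}$, and its \emph{hidden vertex} is a copy $v(e)^{\tau-\pi(e)}$ of $v(e)$.
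The new right side consists of $V$ and the hidden vertices.
Sort the events by $\tau$, breaking ties arbitrarily.
Each event in turn contributes two edges at its left vertex, first to $v(e)$ itself and then to its hidden vertex.
An edge that occurs again is never taken at its later occurrences, so these can be deleted.
There are at most $2m(L+1)=O(m^3)$ edges.

Run the greedy scan for an arbitrary set of new left vertices.
Call an event \emph{active} if its left vertex belongs to this set and is uncovered when the event starts.
After an active event $(e,\tau)$, the vertex $v(e)$ is covered, and if it was covered beforehand, then the hidden vertex is now covered too.
Let $D$ be the set of edges that have an active event.
The covered part of $V$ is then $v(D)\coloneqq\{\,v(e)\mid e\in D\,\}$.
We observe the following.
\begin{itemize}
\item[$(*)$] If $(e,\tau)$ is active and $e'$ precedes $e$ on the list of $u(e)$, then $e'$ is beaten by an edge that has an active event before $(e,\tau)$.
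\end{itemize}
Indeed, the left vertex of $(e,\tau)$ stayed uncovered through an earlier event $(e',\tau')$.
So the hidden vertex of that event had been covered in a still earlier active event $(f,\tau'')$.
We have $v(f)=v(e')$, $\tau''\le\tau'$ and $\tau''-\pi(f)=\tau'-\pi(e')$.
As the two events are distinct, $\pi(f)<\pi(e')$.

We first show that $v(D)\in\cF$.
Let $M$ consist of the best edge of $D$ at each vertex of $v(D)$.
By $(*)$, if $e\in M$, then every edge before $e$ on the list of $u(e)$ is beaten by an edge of $M$.
Hence $M$ is a matching, and it is stable in $G_{U'}$ for the set $U'$ of its left ends.
Thus $v(D)=F(U')$.

Next let $U'\subseteq U$ be arbitrary, and run the scan for all copies of the members of $U'$.
We show that $v(D)=F(U')$.
Let $e_1,\dots,e_l$ be the proposals of deferred acceptance on $G_{U'}$ in chronological order; their right ends form $F(U')$.
A vertex of $U'$ must propose along $e$ if all earlier edges on its list are beaten by proposals, since it cannot finish on any of them.
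So $(*)$ and induction over the events give $D\subseteq\{e_1,\dots,e_l\}$.

For the reverse inclusion, we prove by induction on $j$ that $(e_j,\tau)$ is active whenever $j(m+1)\le\tau\le L$.
This is clear if $\rho(e_j)=1$.
Otherwise, let $e'$ come just before $e_j$ on the list of $u(e_j)$.
It was rejected before $e_j$ was proposed, so $e'$ and some edge $f$ beating it are among $e_1,\dots,e_{j-1}$.
Put $\tau'\coloneqq\tau-1-\pi(e')+\pi(f)$, so that $\tau-m\le\tau'\le\tau-2$.
By the induction hypothesis, the events $(f,\tau'-1)$, $(f,\tau')$ and $(e',\tau-1)$ are active, and the last two have the same hidden vertex.
After the first event $v(e')$ is covered, and after the second this hidden vertex is covered.
Hence the left vertex of the third stays uncovered, and its next event $(e_j,\tau)$ is active.
Since $l\le m$, taking $\tau=L$ gives $e_j\in D$ for all $j$.
\end{proof}

\subsection{Conversion of Maximum-Weight Matchings}
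Call a weighted instance \emph{tie-free} if, for each $U'\subseteq U$, all maximum-weight matchings of $G_{U'}$ cover the same right vertices.
The next proof combines Theorem~\ref{thm:hidden-s} with the discrete salaries of Crawford and Knoer \cite{CK}.

\begin{theorem}\label{thm:hidden-w}
Suppose that an antimatroid on $n$ elements is represented by a tie-free weighted instance with $m$ edges and integer weights of absolute value at most $W$.
Then it is represented with hidden vertices by a greedy instance with $O((mnW)^3)$ edges.
\end{theorem}
\begin{proof}
Put $K\coloneqq n+1$.
Replace each edge $e$ by parallel edges $e^c$, one for each integer $c$ with $1\le c\le Kw(e)-1$.
The edge $e^c$ pays $c$ to its right end and $Kw(e)-c$ to its left end.
Each vertex prefers larger payments, with ties broken arbitrarily.

Fix $U'\subseteq U$, take a stable matching of the new instance restricted to $U'\cup V$, and let $M$ be the corresponding matching of $G_{U'}$.
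Let $\xi$ give the payment to each vertex, with value $0$ at uncovered vertices.
Every edge $e=(u,v)$ of $G_{U'}$ satisfies $Kw(e)\le\xi(u)+\xi(v)+1$, for otherwise $e^{\xi(v)+1}$ would exist and would block.
Summing over any matching $M'$ of $G_{U'}$ gives $Kw(M')\le Kw(M)+n$, and hence $w(M')\le w(M)$ by integrality.
Since the instance is tie-free, $M$ covers exactly $F(U')$ on the right.
So the new stable instance, which has at most $mKW$ edges, represents the same antimatroid, and Theorem~\ref{thm:hidden-s} applies.
\end{proof}

\begin{remark}
The instance of Section~\ref{sec:B} is tie-free.
If two matchings cover different right vertices, then their symmetric difference has a path component with an end in $V$.
Switching along it changes the weight by $\pm\varepsilon(v)$ or $\varepsilon(v)-\varepsilon(v')$ modulo $1$, where $v\ne v'$.
This is nonzero, so one of the two matchings is not optimal.
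After multiplication by $n+1$, the weights are integers of size $O(n^2)$.
Hence both $\cA_k$ and $\cB_k$ are represented with hidden vertices by greedy instances of polynomial size.
\end{remark}

\section{Concluding Remark}
Stable matchings and maximum-weight matchings represent the same antimatroids, but when the right side must equal the ground set, neither kind of representation can in general be converted into the other without exponential growth.
The obstacles are the common scale of weights (Lemma~\ref{lem:level}) and the insensitivity of preferences to worse alternatives (Lemma~\ref{lem:stem}).

We have not optimized the constants.
We do not know whether the bound $n^2$ in Theorem~\ref{thm:A} can be made linear for another family while keeping $\mu\ge2^{\Omega(n)}$.
It also remains open whether the dependence on $W$ can be removed from Theorem~\ref{thm:hidden-w}, which would make the two models polynomially equivalent in the presence of hidden vertices.

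\appendix
\section{On the Intersections of Random Sets}\label{sec:random}
We verify that random sets have the property required in Section~\ref{sec:B}.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Choose $J_1,\dots,J_{96k}$ independently and uniformly among the subsets of $[k]$ of size $k/2$.
For $D\subseteq[k]$ with $|D|=d$, let $Z_D$ be the number of tasks $t$ with $D\subseteq J_t$.
Each of these inclusions has probability at most $2^{-d}$.
Using $1+x\le2^{3x/2}$ for $x\ge0$, we obtain
\[\mathbb{E}\bigl[2^{dZ_D/2}\bigr]\le\bigl(1+2^{-d/2}\bigr)^{96k}\le2^{144k\cdot2^{-d/2}}.\]
There are at most $(\mathrm{e}k/d)^d$ sets $D$ of size $d$, so Jensen's inequality gives
\[2^{d\,\mathbb{E}[\nu_d]/2}\le\mathbb{E}\bigl[2^{d\nu_d/2}\bigr]\le(\mathrm{e}k/d)^d\,2^{144k\cdot2^{-d/2}}.\]
Taking logarithms, for $9\le d\le k$ we have
\[\mathbb{E}[\nu_d]\le2\log_2\frac{\mathrm{e}k}{d}+\frac{288k}{d}\,2^{-d/2}\le2\log_2\frac{\mathrm{e}k}{d}+32k\cdot2^{-d/2}.\]
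Since $k!\ge(k/\mathrm{e})^k$, the first terms add up to at most $2\log_2\bigl((\mathrm{e}k)^k/k!\bigr)\le4k\log_2\mathrm{e}<6k$.
The second terms add up to at most $32k\sum_{d\ge9}2^{-d/2}=(2+2\sqrt2)k<6k$.
Hence the expectation of $\sum_{d=9}^k\nu_d$ is less than $12k$, and some choice of the sets satisfies the bound.
\end{proof}

\end{document}
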